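\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{problem*}{Problem}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{lemma*}{Lemma}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\eps}{\varepsilon}

\title{A Linear Observer and a Short Convergence Proof for Tethered Aerial Robots with Inertial Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tognon and Franchi showed that a planar aerial robot, tied to the ground by a massless link, can track its elevation together with either its attitude or the link force using only an accelerometer and a gyroscope. Their argument relies on a high gain observer and on a nonlinear separation theorem. We give an elementary, self-contained proof with a different observer and different control laws. In suitable variables the estimation error is linear and time invariant, and the loop is closed by Gronwall's inequality. We assume an exact model, a bounded desired motion that stays away from the singularities, and a link force whose initial sign is known and which does not vanish on a whole time interval. Convergence is then exponential, from every initial condition for the first task and from almost every one for the second. We also show that an arbitrarily short constant input reveals the sign.
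\end{abstract}

\section{Introduction}\label{sec:intro}

A tether restricts the motion of an aerial robot, but it also tells the robot where it is. The link force acts along the link, so an accelerometer from which the thrust has been subtracted gives the direction of the anchor. Lupashin and D'Andrea~\cite{LD} used this fact to stabilize a constant elevation under quasi-static conditions. Nicotra, Naldi and Garone~\cite{NNG} stabilized set points by thrust vectoring while keeping the cable taut, with the state assumed known.

The dynamic problem was solved by Tognon and Franchi~\cite{TF}; see also~\cite{TF15,TFbook}. They prove that two output pairs are flat and exactly linearizable. They then bring the estimation problem to a nonlinear triangular form, attach a high gain observer, and invoke the separation theory of~\cite{Khalil}. Their conclusion is exponential tracking from inertial measurements, for a sufficiently high gain, away from the control singularities and from zero link force. The sign of the link force is taken as known in that argument, and is selected by comparing two copies of the observer.

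In inertial navigation it is well known that estimation becomes linear if the gravity vector in the body frame is treated as an unconstrained state, and that a rotation makes the error dynamics time invariant. This idea appears in the work of Batista, Silvestre and Oliveira~\cite{BSO}, and in the velocity-aided observers of~\cite{MSHH,BBCC}.

Here we apply it to the tethered robot, with the anchor as a landmark, in order to reprove the result of~\cite{TF}. The proof has three ingredients:
\begin{enumerate}
\item \emph{One complex identity} contains the model, both flatness properties and both exact linearizations.
\item \emph{A linear observer with fixed gains} replaces the triangular form and the high gain observer. It needs no derivative of the thrust, and its error does not depend on the motion.
\item \emph{One Gronwall estimate} replaces the separation theorem for both tasks. We use the familiar cascade of an inner and an outer loop~\cite{HHMS,NNG}, arranged so that the inner error decays whatever the outer loop does.
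\end{enumerate}
The flatness and linearization statements are those of~\cite{TF}, in shorter notation. The observer and the measurement-feedback laws are different from theirs, and we make no claim about their particular scheme. No result of the cited papers is used in the proofs.

Sec.~\ref{sec:model} gives the model and the theorem. Flatness is treated in Sec.~\ref{sec:flat} and state feedback in Sec.~\ref{sec:state}. The observer, the closed loop and the sign of the link force occupy Sec.~\ref{sec:obs}, and Sec.~\ref{sec:concl} concludes.

\section{Dynamic Model and Control Problem}\label{sec:model}

The system is that of~\cite{TF}. A rigid vehicle moves in a vertical plane, and its center of mass is joined to the origin by a massless link of fixed length. The link has elevation $\varphi$ and carries a force $f_L$, positive in tension. The vehicle has attitude $\vartheta$. Its inputs are the thrust $f_R$ and the torque $\tau$, both real and piecewise continuous. We choose units in which the mass, the link length and the gravity equal $1$, and we absorb the rotational inertia into $\tau$.

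Identify the plane with $\mathbb C$, with $i$ pointing upward, and put
\[
q=e^{i\varphi},\quad r=e^{i\vartheta},\quad \psi=\varphi+\vartheta,\quad p=rq=e^{i\psi}.
\]
The body axes of~\cite{TF} are $-\bar r$ and $-i\bar r$, so a vector $X$ has body components $-rX$. The equations of motion are
\begin{equation}\label{eq:newton}
\ddot q=-f_Lq+if_R\bar r-i,\qquad \ddot\vartheta=\tau .
\end{equation}
The gyroscope and the accelerometer read
\begin{equation}\label{eq:imu}
\omega=\dot\vartheta,\qquad a=-r(\ddot q+i)=f_Lp-if_R .
\end{equation}
Since $\ddot q=(i\ddot\varphi-\dot\varphi^2)q$, multiplying the force balance by $-ir$ gives the basic identity
\begin{equation}\label{eq:key}
f_R=r+Gp,\qquad G:=\ddot\varphi+i(\dot\varphi^2-f_L).
\end{equation}
Solving it for $G$ gives the real form of the model,
\begin{equation}\label{eq:real}
\ddot\varphi=f_R\cos\psi-\cos\varphi,\quad
f_L=\dot\varphi^2-\sin\varphi+f_R\sin\psi .
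\end{equation}
Multiplying it by $\bar r$ gives
\begin{equation}\label{eq:T}
T:=f_R\bar r=1+Gq .
\end{equation}

\begin{problem*}[\cite{TF}]
Using the measurements $a$ and $\omega$ only, make one of the following outputs track a desired trajectory.

\emph{Objective 1}: $\mathbf y^a=(\varphi,\vartheta)$.

\emph{Objective 2}: $\mathbf y^b=(\varphi,f_L)$.
\end{problem*}

A superscript $d$ marks a quantity evaluated on the desired trajectory. As in~\cite{TF}, this trajectory is of class $C^1\times C^1$ for Objective~1 and $C^3\times C^1$ for Objective~2. The next derivatives are piecewise continuous. We use two conditions.

\begin{itemize}
\item[(L)] The sign of $f_L(0)\neq0$ is known, and $f_L$ does not vanish identically on any time interval.
\item[(R)] $\dot\varphi^d$ and $\ddot\varphi^d$ are bounded. So is $1/\cos\psi^d$ for Objective~1, and so are $G^d$, $\dot G^d$ and $1/T^d$ for Objective~2.
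\end{itemize}

Condition (L) relaxes the hypothesis of~\cite{TF} that $f_L$ is nonzero and of known sign. Condition (R) makes explicit the boundedness under which separation theorems are applied. Sec.~\ref{sec:disc} shows how both can be dispensed with.

We say that a closed-loop motion \emph{converges} if it exists for all $t\ge0$, and if the estimation errors and the tracking errors of $\varphi,\dot\varphi,\vartheta,\omega,f_L$ decay exponentially. Angles are compared modulo $2\pi$. Desired values that are not prescribed are those given by flatness, with $f_R^d>0$ for Objective~2. The claims of~\cite{TF}, which are not numbered there, are collected in the following statement.

\begin{theorem*}\leavevmode
\begin{enumerate}
\item The output $\mathbf y^a$ is flat where $\cos\psi\ne0$, and $\mathbf y^b$ is flat where $f_R\neq0$. On these sets, state feedback turns the system into decoupled chains of integrators, of lengths $(2,2)$ and $(4,2)$ respectively, with no internal dynamics.
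\item There is an observer of $(\varphi,\dot\varphi,\vartheta,\omega)$, driven by $a,\omega,f_R$, that converges exponentially from every initial estimate along every motion satisfying \textup{(L)}.
\item Assume \textup{(R)}. For each objective there is a feedback law based on this observer with the following properties. For Objective~1, every motion satisfying \textup{(L)} converges. For Objective~2, every motion satisfying \textup{(L)} converges unless it reaches $f_R=0$, and this can happen only for a null set of initial conditions of the closed loop. In both cases, small initial errors give errors that are bounded by a fixed multiple of their initial size times $e^{-t/2}$.
\item On any interval on which $f_L\neq0$ and $\varphi$ is not constant, the signals $a,\omega,f_R$ determine the sign of $f_L$ and the state. A constant input with $0<f_R<1$ and $\tau\ne0$, applied for any positive time, produces such an interval from every initial state.
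\end{enumerate}
\end{theorem*}

\section{Differential Flatness}\label{sec:flat}

We must express the state and the input through the output and finitely many of its derivatives.

\subsection{The Output $\mathbf y^a$}
The state is $(\mathbf y^a,\dot{\mathbf y}^a)$. By~\eqref{eq:real}, $f_R=(\ddot\varphi+\cos\varphi)/\cos\psi$, and $\tau=\ddot\vartheta$.

\subsection{The Output $\mathbf y^b$}
By~\eqref{eq:T}, $T$ is a function of $\varphi,\dot\varphi,\ddot\varphi,f_L$. Where $T\ne0$,
\[
f_R=\pm|T|,\qquad \vartheta=-\arg(\pm T),
\]
and the sign is fixed by continuity. Two differentiations give $\omega$ and $\tau$.

A zero of finite order $k$ at time $t_0$, along a smooth motion, is no obstacle. Indeed $T/(t-t_0)^k$ extends to a smooth nonzero real multiple of $\bar r$ near $t_0$, and so it determines $\vartheta$ modulo $\pi$.

\section{State-Feedback Control}\label{sec:state}

For $\mathbf y^a$, the law $f_R=(\nu_1+\cos\varphi)/\cos\psi$, $\tau=\nu_2$ gives $\ddot\varphi=\nu_1$ and $\ddot\vartheta=\nu_2$.

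For $\mathbf y^b$, append $f_R,\dot f_R$ to the state. Where $f_R\neq0$, polar coordinates and~\eqref{eq:T} give successive local changes of coordinates
\begin{align*}
(\varphi,\dot\varphi,\vartheta,\omega,f_R,\dot f_R)
&\leftrightarrow(\varphi,\dot\varphi,T,\dot T)
\leftrightarrow(\varphi,\dot\varphi,G,\dot G)\\
&\leftrightarrow(\varphi,\dot\varphi,\ddot\varphi,\varphi^{(3)},f_L,\dot f_L).
\end{align*}
Moreover
\[
r\ddot T=\ddot f_R-f_R\omega^2-i(2\dot f_R\omega+f_R\tau).
\]
Hence the inputs $(\ddot f_R,\tau)$ assign $\ddot T$ freely, and with it $\ddot G$ and $(\varphi^{(4)},\ddot f_L)$.

In both cases the chains of integrators exhaust the state, which proves part~1. Linear feedback on the chains gives exponential tracking as long as the motion avoids the singular set.

\section{Observer and Measurement-Feedback Control}\label{sec:obs}

\subsection{Output Transformation and Observer Design}

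By~\eqref{eq:imu}, $a+if_R=f_Lp$. Thus $p^2$ is known wherever $f_L\neq0$. Under (L) it is known at all times by continuity, and $p$ is its continuous square root with the known initial value. Being continuous, $p$ is determined by its past, so feeding it back creates no algebraic loop. From now on we treat $p$, and a continuous argument $\psi$ of it, as measured.

Let $D=\frac{d}{dt}-i\omega$, so that $\frac{d}{dt}(\bar rx)=\bar r\,Dx$ for every signal $x$. Put $v=r\dot q=i\dot\varphi p$. Then~\eqref{eq:imu} gives
\begin{equation}\label{eq:lin}
Dp=v,\qquad Dv=-a-ir,\qquad Dr=0 .
\end{equation}
This system is linear in $(p,v,r)$, and $p$ is measured. We copy it and inject the output error through a first-order filter:
\begin{equation}\label{eq:obs}
\begin{aligned}
D\hat p&=\hat v+6s, & D\hat v&=-a-i\hat r+4s,\\
D\hat r&=is, & Ds&=p-\hat p-4s .
\end{aligned}
\end{equation}
The filter makes two derivatives of $\hat p$ and $\hat r$ computable, which Objective~2 will need. The rotated error
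\[
E=(\tilde p,\tilde v,\tilde r,\tilde s):=\bar r\,(\hat p-p,\ \hat v-v,\ \hat r-r,\ s)
\]
satisfies, for any input,
\begin{equation}\label{eq:err}
\begin{aligned}
\dot{\tilde p}&=\tilde v+6\tilde s, & \dot{\tilde v}&=-i\tilde r+4\tilde s,\\
\dot{\tilde r}&=i\tilde s, & \dot{\tilde s}&=-\tilde p-4\tilde s .
\end{aligned}
\end{equation}
The characteristic polynomial is $\lambda^3(\lambda+4)+6\lambda^2+4\lambda+1=(\lambda+1)^4$. Hence $|E(t)|\le C|E(0)|e^{-t/2}$.

The rate $\omega$ is measured. We estimate $\vartheta,\varphi,\dot\varphi$ by
\[
\hat\vartheta=\arg\hat r,\qquad \hat\varphi=\psi-\hat\vartheta,\qquad \hat\Omega=\im(\bar p\hat v),
\]
where the argument is taken continuously between the zeros of $\hat r=r(1+\tilde r)$. The function $1+\tilde r$ is analytic in $t$ and tends to $1$. It therefore has finitely many zeros, each of finite order. So $\hat\vartheta$ is piecewise continuous, and $\hat\vartheta-\vartheta$ tends to a multiple of $2\pi$. Choose the representatives of $\vartheta$ and $\varphi$ so that this multiple is zero and $\psi=\varphi+\vartheta$. Then
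\begin{equation}\label{eq:est}
\hat\vartheta-\vartheta=\varphi-\hat\varphi=\arg(1+\tilde r),\quad
\hat\Omega-\dot\varphi=\im(\bar q\tilde v).
\end{equation}
Both errors decay like $e^{-t/2}$ or faster, which proves part~2.

\subsection{Stability of the Closed Loop}

We study the loop fed with the true $p$, which under (L) is the loop fed by the sensors. The two objectives share an outer loop. It generates a real correction $\delta$ to the desired acceleration:
\begin{equation}\label{eq:outer}
\ddot\delta+4\dot\delta+6\delta+4(\hat\Omega-\dot\varphi^d)+(\hat\varphi-\varphi^d)=0 .
\end{equation}
Each objective has its own inner loop, which regulates an angle $\chi$ defined below. Set
\[
z=(\varphi-\varphi^d,\ \dot\varphi-\dot\varphi^d,\ \delta,\ \dot\delta),\qquad
\zeta=(E,z,\chi,\dot\chi),
\]
and let $\eps_0=|\zeta(0)|$ and $\eps(t)=\eps_0e^{-t/2}$. All estimates refer to the interval on which the solution exists. The constants in $O(\cdot)$ do not depend on $t$. They may depend on the initial condition, but they are uniform for small $\eps_0$. In this notation, $E$ and the errors~\eqref{eq:est} are $O(\eps)$.

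The only stability tool we need is a classical one~\cite{Bellman}.

\begin{lemma*}
Let all eigenvalues of $A$ equal $-1$. If $\dot x=Ax+O(\eps)(1+|x|)$ and $|x(0)|\le\eps_0$, then $x=O(\eps)$.
\end{lemma*}
\begin{proof}
We have $\|e^{At}\|=O(e^{-3t/4})$. By variation of constants, $h=e^{t/2}|x|$ satisfies $h(t)\le C\eps_0+C\int_0^t\eps h$. Gronwall's inequality gives $h\le C\eps_0e^{2C\eps_0}$.
\end{proof}

Suppose that an inner loop achieves
\begin{equation}\label{eq:goal}
\ddot\varphi=\ddot\varphi^d+\delta+O(\eps)(1+|\delta|).
\end{equation}
Together with~\eqref{eq:outer}, this gives $\dot z=Az+O(\eps)(1+|z|)$, where $A$ is a companion matrix of $(\lambda+1)^4$. The lemma then yields $z=O(\eps)$. So the task of each inner loop is~\eqref{eq:goal}.

\subsubsection{Objective 1}
Let $\chi=\psi-\psi^d$ and apply
\begin{align*}
f_R&=(\ddot\varphi^d+\delta+\cos\hat\varphi)/\cos\psi^d,\\
\tau&=\ddot\psi^d-f_R\cos\psi+\cos\hat\varphi-2(\hat\Omega+\omega-\dot\psi^d)-\chi .
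\end{align*}
We divide by the desired cosine, so this law has no singularity. Since $\ddot\psi=\ddot\varphi+\tau$, \eqref{eq:real} gives
\[
\ddot\chi+2\dot\chi+\chi=\cos\hat\varphi-\cos\varphi-2(\hat\Omega-\dot\varphi)=O(\eps).
\]
By the lemma, $\chi,\dot\chi=O(\eps)$. By (R), $\cos\psi/\cos\psi^d=1+O(\eps)$, and substituting $f_R$ in~\eqref{eq:real} gives~\eqref{eq:goal}.

Thus $\zeta=O(\eps)$, and the solution exists for all time. The errors of $\vartheta=\psi-\varphi$ and of $\omega$ are $O(\eps)$. So are the errors of $f_R$ and, by~\eqref{eq:real}, of $f_L$.

\subsubsection{Objective 2}
Replace the right side of~\eqref{eq:key} by its commanded value:
\[
W=\hat r+K\hat p,\qquad K=G^d+\delta .
\]
The thrust is real, so we use the torque to make $W$ real. While $W\neq0$, let $\chi$ be a continuous argument of $W$. Then
\[
\dot\chi=\omega+\im\frac{DW}{W},\qquad
\ddot\chi=\tau+\im\Big[\frac{D^2W}{W}-\Big(\frac{DW}{W}\Big)^2\Big].
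\]
The quantities
\begin{align*}
DW&=is+\dot K\hat p+K(\hat v+6s),\\
D^2W&=iDs+\ddot K\hat p+2\dot K(\hat v+6s)+K(D\hat v+6Ds)
\end{align*}
are known from~\eqref{eq:obs} and~\eqref{eq:outer}, and they do not involve $\tau$. We apply $f_R=|W|$, and the torque for which
\begin{equation}\label{eq:chi}
\ddot\chi+2\dot\chi+\chi=0 .
\end{equation}
Then $\chi,\dot\chi=O(\eps)$. Put
\begin{equation}\label{eq:w}
w=\bar rW=1+\tilde r+K(q+\tilde p).
\end{equation}
Since $f_R=We^{-i\chi}$, identity~\eqref{eq:T} becomes
\begin{equation}\label{eq:G}
G=(we^{-i\chi}-1)\bar q=G^d+\delta+O(\eps)(1+|\delta|).
\end{equation}
The real part is~\eqref{eq:goal}, so $\zeta=O(\eps)$. The imaginary part then gives
\[
f_L-f_L^d=\dot\varphi^2-(\dot\varphi^d)^2+O(\eps)=O(\eps).
\]
The remaining states are
\begin{equation}\label{eq:att}
\vartheta=\chi-\arg w,\qquad \omega=\dot\chi-\im(\dot w/w),
\end{equation}
where $w$ and $\dot w$ are functions of $(t,E,z)$. Hence the solution can end only when $f_R=|w|$ reaches $0$.

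By~\eqref{eq:w} and (R), $w=T^d+O(\eps)$ and $\dot w=\dot T^d+O(\eps)$. In particular $w$ never vanishes if $\eps_0$ is small. On any solution along which $w$ never vanishes, \eqref{eq:att} shows that the errors of $\vartheta$ and $\omega$ are $O(\eps)$.

It remains to see that $w$ vanishes only exceptionally. By~\eqref{eq:att}, $\zeta\in\mathbb R^{14}$ is a system of local coordinates for the closed loop where $w\neq0$. Its evolution is given by~\eqref{eq:err}, \eqref{eq:outer}, \eqref{eq:chi} and $\ddot\varphi=\re[(we^{-i\chi}-1)\bar q]$. These equations are $C^1$ in $(t,\zeta)$, even across $w=0$, wherever $\tilde r\neq-1$. (We work on the cover on which $\arg(1+\tilde r)$ is single valued.)

Each of the complex equations $\tilde r=-1$ and $w=0$ determines $\tilde r$ from the other variables. Each therefore defines a $C^1$ manifold of dimension $13$ in the space of $(t,\zeta)$. Flow these manifolds back to $t=0$, using for the first one only the linear equation~\eqref{eq:err}. The results are null sets in $\mathbb R^{14}$, because a $C^1$ map cannot raise dimension. Outside them, $w$ never vanishes. This proves part~3.

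\subsection{The Sign of the Link Force and Observability}

Let $f_L\neq0$ on an interval $I$ that starts at $t_0$. On $I$ the measurements give two continuous candidates, $p$ and $-p$. The gyroscope gives $\rho=\exp(-i\int_{t_0}^t\omega)=r(t_0)\bar r$. Since $\rho p=r(t_0)q$ and $\rho a=-r(t_0)(\ddot q+i)$, the function
\begin{equation}\label{eq:test}
P(t)=\rho(t)p(t)+\int_{t_0}^t(t-u)\rho(u)a(u)\,du
\end{equation}
has the constant second derivative $-ir(t_0)$. So the true candidate makes~\eqref{eq:test} a quadratic polynomial.

Suppose that $-p$ also did so on $I$. By subtraction, $q$ would be a polynomial of constant modulus, hence a constant. Thus, if $\varphi$ is not constant on $I$, exactly one candidate passes the test. This gives $p$ and the sign of $f_L$. It also gives $r(t_0)=i\ddot P$, and with it $r$, $q$ and the whole state. For constant $\varphi$ no test is possible, since $(\varphi+\pi,-f_L)$ produces the same signals.

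Now apply a constant input with $0<f_R<1$ and $\tau\neq0$. The solution of this constant-input system extends to an analytic function of $t\in\mathbb R$. If $\varphi$ were constant, \eqref{eq:real} would make $\cos\psi$ constant, although $\ddot\psi=\tau\ne0$. If $f_L$ were identically zero, \eqref{eq:newton} would give $\im\ddot q\le f_R-1<0$ for all $t$, although $|q|=1$. By analyticity, every interval contains a subinterval on which $f_L\neq0$ and $\varphi$ is not constant. This proves part~4 and completes the proof of the theorem.\hfill$\square$

\subsection{Discussion of the Hypotheses}\label{sec:disc}

For a taut cable the sign of $f_L$ is known in advance. If $\inf|f_L^d|>0$, the bound $f_L-f_L^d=O(\eps)$ shows that the link force never vanishes for small initial errors. Condition (L) then reduces to the knowledge of that sign.

In the exact model, (L) and (R) can be dropped at the price of the short initial input of part~4. Once $P$ has been identified, \eqref{eq:test} and $r=r(t_0)\bar\rho$ give the state at all later times, whatever $f_L$ does. This supplies $p$ to the laws above without (L). It also supplies the state to the laws of Sec.~\ref{sec:state}, which need no bound on the desired trajectory and converge on every motion that avoids their singular set. This reconstruction is an open-loop integration, however, and it would drift under sensor errors. The observer~\eqref{eq:obs} has exponentially stable error dynamics, which is why part~3 is built on it.

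\section{Conclusions}\label{sec:concl}

Once the link direction has been read from the accelerometer, estimating the state of a planar tethered robot is a linear problem. Under (L) and (R), the tracking result of Tognon and Franchi then follows from the identity~\eqref{eq:key}, the polynomial $(\lambda+1)^4$ and Gronwall's inequality, with no high gain. Like their theoretical result, ours concerns the exact model with noiseless sensors and unconstrained inputs. We have not repeated the numerical robustness study of~\cite{TF} for the new laws.

\end{document}
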